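\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Stability and Delay at Full Load in Random Access IoT Networks with Many Aggregators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ aggregators that forward sensor traffic to a common destination by slotted random access. Arrivals are bounded and i.i.d.\ in time, and the multi-packet reception channel is one on which additional transmitters never help. The classical dominant-system conditions do not decide stability on the boundary of the stability region. Under a weak interference condition, we prove that their strict form is necessary and sufficient for every $N$. Without this condition, necessity can fail for every $N\ge3$: the network can be stable at full load, where each arrival rate equals the saturated service rate. For symmetrizable interference matrices whose proper principal submatrices have spectral radius below one, we give an explicit necessary and sufficient test for stability at full load. For symmetric networks with negatively correlated net inputs, we give such a test for any strength of interference. Finally, if the net inputs are negatively correlated and every aggregator reduces the saturated service rate of every other by a fraction of at least $1/s$, for an integer $2\le s<N$, then the backlog at full load has a finite moment of order $N-s-1$. With four or more aggregators, the average delay can therefore stay bounded up to the stability limit.
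\end{abstract}

\section{Introduction}

Sensors in the Internet of Things (IoT) are often too weak to reach their destination reliably. An aggregator can store the packets that fail on the direct link and forward them later. When several aggregators share a random access channel their queues interact, since an aggregator interferes only while it has packets. The first design question is which traffic these queues can sustain.

Pappas, Dimitriou and Chen \cite[Theorem III.1]{PDC} obtained the stability region of two aggregators under multi-packet reception (MPR). Their result belongs to the theory of buffered slotted ALOHA. The work in \cite{TM} treats two users, and any number of identical users, on the collision channel, and \cite{NMT} extends these results to MPR. Building on the dominant systems of \cite{RE}, Szpankowski \cite{Sz} gave recursive conditions for any number of users. Borst, Jonckheere and Leskel\"a \cite[Theorem 4]{BJL} obtained such conditions for general monotone coupled queues in continuous time: the system is stable in a certain open set and unstable outside its closure. Bounds on the region appear in \cite{LE,KM}, and an approximation that becomes exact for many users appears in \cite{BMP}.

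The dominant-system argument does not decide what happens on the boundary. The most delicate boundary point is \emph{full load}, where every arrival rate equals the service rate with all queues non-empty. The queue lengths then form a reflected random walk with zero interior drift. In two dimensions such walks are well understood \cite{FMM,CMW}, and the role of negative covariance is known from \cite{Cohen}. In higher dimensions, \cite{Popov} studies recurrence and transience of critically loaded Jackson networks. We know of no published criterion for positive recurrence of ALOHA at full load with three or more queues.

\subsection{Contributions}

We extend the stability theorem of \cite{PDC} to $N$ aggregators and sharpen it on the boundary. All results assume the model of Section \ref{sec:model}, in which arrivals may come in batches and may be correlated across aggregators.

First, under a weak interference condition, the strict recursive conditions are necessary and sufficient, with no exceptional points (Theorem \ref{thm:weak}). On the collision channel, weak interference holds when the transmission probabilities sum to at most one.

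Second, for symmetrizable interference whose proper subsystems are subcritical, stability at full load is decided by the sign of one explicit trace (Theorem \ref{thm:full}). For symmetric networks with negatively correlated net inputs, the restriction on subsystems is removed (Theorem \ref{thm:sym}). For instance, $N$ identical users on the collision channel, with transmission probability $\alpha\in(0,1)$ and independent Bernoulli arrivals of rate $\lambda$, are stable if and only if
\begin{equation}\label{eq:aloha}
\lambda<\alpha(1-\alpha)^{N-1},\qquad\text{or}\qquad
\lambda=\alpha(1-\alpha)^{N-1}\ \text{ and }\ (N-1)\alpha>\frac{2(1-\lambda)}{2-\lambda}.
\end{equation}
The second alternative never occurs for $N=2$. It occurs for $N=3$, $\alpha=1/2$, $\lambda=1/8$, so the familiar strict inequality is not necessary for stability.

Third, for heterogeneous networks with negatively correlated net inputs and sufficiently strong interference, we prove that moments of the backlog are finite at full load (Theorem \ref{thm:delay}). In the example above, the average delay at full load is finite whenever $N\ge4$ and $\alpha\ge1/(N-2)$.

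Quadratic Lyapunov functions for walks in an orthant go back to \cite{Fay,FMM}, and forms built from an inverse reflection matrix are used for reflected Brownian motion in \cite{BS}. Reflection matrices of the type arising here appear in \cite{FR}. For $N\ge3$, the drift of a quadratic form can have the wrong sign when several queues are empty at once. Our main tool is a correction of lower order that repairs this. It is a discrete counterpart of the fact that reflected Brownian motion does not charge intersections of faces \cite{RW}.

Section \ref{sec:model} gives the model and Section \ref{sec:main} the general theorems. Section \ref{sec:prelim} contains the drift estimates, and Section \ref{sec:explicit} turns them into closed-form conditions. Section \ref{sec:num} evaluates these conditions, and Section \ref{sec:concl} states what remains open.

\section{System Model}\label{sec:model}

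\subsection{Network Layer Model}

Let $\cN=\{1,\dots,N\}$, $N\ge2$, be the set of aggregators. Let $X_i(t)$ be the queue length of aggregator $i$ at the start of slot $t$, and let $S(t)=\{i:X_i(t)>0\}$. The queues evolve as
\begin{equation}
X(t+1)=X(t)-D(S(t),\omega_t)+A(t).
\end{equation}
Here $A(t)$ counts the packets taken over from the sensors, and $\omega_t$ collects the access decisions and the fading of the aggregators. As in \cite{PDC}, the sensors are saturated and use a separate band, so arrivals do not depend on the queues. Write
\[
\lambda_i=\Ex A_i,\qquad \mu_i(S)=\Ex D_i(S,\omega),\qquad \mu_i=\mu_i(\cN),
\]
and let $e_i$ be the $i$th unit vector. We assume the following throughout.
\begin{itemize}
\item[(A1)] The sequences $A(t)$ and $\omega_t$ are i.i.d.\ and independent of each other. The vector $A\in\mathbb Z_+^N$ is bounded and takes each of the values $0,e_1,\dots,e_N$ with positive probability.
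\item[(A2)] $D_i(S,\omega)\in\{0,1\}$ vanishes for $i\notin S$, and $D_i(S,\omega)\ge D_i(S',\omega)$ for $i\in S\subseteq S'$. With positive probability, $D(S,\omega)=0$ for all $S$.
\item[(A3)] $0<\mu_i<\mu_i(\cN\setminus\{j\})$ for all $i\ne j$.
\end{itemize}
Then $X$ is an irreducible aperiodic Markov chain. We call it \emph{stable} if it is positive recurrent, and \emph{unstable} otherwise. Full load means $\lambda_i=\mu_i$ for all $i$.

For $E\subseteq\cN$, the \emph{dominant system} $\cD_E$ consists of the queues in $E$ when the aggregators outside $E$ always contend. It is an irreducible aperiodic chain on $\mathbb Z_+^E$, with departures $D_i(S\cup E^c,\omega)$ when $S\subseteq E$ is the set of non-empty queues. Thus $\cD_\cN$ is the original network. The system $\cD_\emptyset$ is stable by convention.

\subsection{Physical Layer Model}

The fraction of its saturated service rate that aggregator $i$ loses to aggregator $j$ is
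\[
p_{ij}=1-\frac{\mu_i}{\mu_i(\cN\setminus\{j\})}\in(0,1).
\]
The \emph{interference matrix} $B$ has entries $b_{ii}=0$ and $b_{ij}=p_{ij}/(1-p_{ij})$. We put $R=I-B$. The \emph{net inputs} are
\[
\xi_i=\frac{A_i-D_i(\cN,\omega)}{\mu_i},
\]
and $\Gamma$ is their covariance matrix, which is positive definite by (A1). A subscript $T\subseteq\cN$ denotes a principal submatrix or a subvector, and $\rho$ denotes the spectral radius.

In the standard examples, a non-empty aggregator $i$ transmits with probability $\alpha_i>0$, independently of the others. On the \emph{collision channel}, with all $\alpha_i<1$, we have $p_{ij}=\alpha_j$. On the \emph{Rayleigh channel} of \cite{PDC}, the received powers are independent exponential variables with means $h_i$, the noise power is $\nu$, and a packet is decoded when its SINR is at least $\gamma$. We require that $\nu>0$ or that all $\alpha_i<1$. For $i\in S$,
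\begin{equation}\label{eq:ray}
\mu_i(S)=\alpha_ie^{-\gamma\nu/h_i}\prod_{j\in S\setminus\{i\}}(1-p_{ij}),\qquad
p_{ij}=\frac{\alpha_j\gamma h_j}{h_i+\gamma h_j}.
\end{equation}
Both channels satisfy (A2) and (A3). On the collision channel, and on the Rayleigh channel with equal powers $h_i=h$, the number $p_{ij}$ depends only on $j$. We then denote it by $q_j$.

\begin{remark}\label{rem:neg}
On the collision channel and the equal-power Rayleigh channel, independent arrivals give $\Gamma_{ij}<0$ for all $i\ne j$. This is clear for collisions and for $\gamma\ge1$, since $D_iD_j=0$. Let $\gamma<1$, and condition on the noise plus third-party interference $z$. By the memoryless property, two transmitted packets are both decoded with probability $\frac{1-\gamma}{1+\gamma}\exp(-\frac{2\gamma z}{(1-\gamma)h})$. Hence, in saturation,
\begin{equation}\label{eq:joint}
\Ex D_iD_j=\alpha_i\alpha_j\frac{1-\gamma}{1+\gamma}\,e^{-\frac{2\gamma\nu}{(1-\gamma)h}}\prod_{l\ne i,j}(1-2q_l)<\mu_i\mu_j,
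\end{equation}
because $\frac{1-\gamma}{1+\gamma}\le1-q_i-q_j<(1-q_i)(1-q_j)$ and $0<1-2q_l<(1-q_l)^2$.
\end{remark}

\section{Stability and Delay Analysis}\label{sec:main}

\subsection{The Stability Region under Weak Interference}

If $\cD_E$ is stable and $j\notin E$, let $\mu_j^E$ be the stationary mean of $\mu_j(S\cup E^c)$ in $\cD_E$. By (A2), $\mu_j^E\ge\mu_j$. The recursive condition of \cite{Sz,BJL} takes the following form.
\begin{itemize}
\item[(C)] There is an ordering $i_1,\dots,i_N$ of $\cN$ such that, for each $k$ and $E=\{i_1,\dots,i_{k-1}\}$, the system $\cD_E$ is stable and $\lambda_{i_k}<\mu_{i_k}^E$.
\end{itemize}
For $N=2$, this is the region of \cite[Theorem III.1]{PDC} with strict inequalities.

\begin{thm}\label{thm:weak}
Condition {\rm(C)} implies stability. Suppose that interference is weak, meaning that $\Phi(S)=\sum_ic_i\mu_i(S)$ is nondecreasing in $S$ for some $c_1,\dots,c_N>0$. Then the network is stable if and only if {\rm(C)} holds.
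\end{thm}
\begin{proof}See Appendix \ref{app:weak}. The first assertion is the classical argument of \cite{Sz}.\end{proof}

On the collision and equal-power Rayleigh channels, interference is weak if $\sum_iq_i\le1$. Indeed, with $c_i=1-q_i$, the function $\Phi(S)$ is proportional to $\sum_{i\in S}q_i\prod_{l\in S}(1-q_l)$. Adding $j$ to $S$ changes it by a positive multiple of $1-q_j-\sum_{i\in S}q_i$.

\subsection{Stability at Full Load}

At full load, (C) fails at its first step for every ordering. The next theorem shows that the network may nevertheless be stable.

\begin{thm}\label{thm:full}
Assume full load.
\begin{enumerate}
\item[(a)] If $\rho(B)\le1$, the network is unstable.
\item[(b)] Suppose that $\rho(B)>1$, that $\rho(B_T)<1$ for all non-empty $T\subsetneq\cN$, and that $B\Lambda$ is symmetric for some positive diagonal matrix $\Lambda$. Then $Q=((B-I)\Lambda)^{-1}$ exists, and the network is stable if and only if
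\begin{equation}\label{eq:index}
\tr(Q\Gamma)<0.
\end{equation}
\item[(c)] Suppose that $B\ge B'$ entrywise, where $B'$ has zero diagonal and positive off-diagonal entries. If $B'$ satisfies the hypotheses of {\rm(b)} and its matrix $Q$ satisfies \eqref{eq:index}, the network is stable.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{app:full}.\end{proof}

\begin{remark}
The test in (b) includes the critical case $\tr(Q\Gamma)=0$. It does not involve the service rates in states with two or more empty queues. It does involve the covariances of the arrivals, so stability at full load is not determined by the arrival rates.
\end{remark}

\subsection{Delay at Full Load}

The following result needs no symmetry.

\begin{thm}\label{thm:delay}
Assume full load. Let $s$ be an integer with $2\le s\le N-1$, and suppose that $\Gamma_{ij}<0$ and $p_{ij}\ge1/s$ for all $i\ne j$. Then the network is stable and, in steady state,
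\[
\Ex\big[(X_1+\dots+X_N)^{N-s-1}\big]<\infty .
\]
In particular, by Little's law, the average delay is finite if $N\ge s+2$.
\end{thm}
\begin{proof}See Appendix \ref{app:delay}.\end{proof}

Deleting arrivals can only shorten the queues. So, under the hypotheses of Theorem \ref{thm:delay} with $N\ge s+2$, if each packet is admitted independently with probability $\beta$, the average delay stays bounded as $\beta\uparrow1$.

\begin{remark}
Consider the collision channel with independent arrivals. For $N\ge3$ and $\alpha_i=1/(N-1)$, Theorem \ref{thm:delay} gives stability at full load. Hence the bound $\sum_i\alpha_i\le1$ under which (C) is necessary cannot be raised to a larger constant independent of $N$.

Nor is full load the only exception to (C). Let $N>3$ and $E=\{1,2,3\}$, with $\alpha_i=1/2$ and $\lambda_i=\mu_i$ for $i\in E$. Theorem \ref{thm:delay}, applied to $\cD_E$, shows that $\cD_E$ is stable, and then $\mu_j^E>\mu_j$ for $j\notin E$. If $\mu_j\le\lambda_j<\mu_j^E$ for all $j\notin E$, then (C) fails, but the network is stable by Step 1 of Appendix \ref{app:weak}.
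\end{remark}

\section{Preliminary Analysis}\label{sec:prelim}

\subsection{Comparison of Networks}

\begin{lemma}\label{lem:comp}
Let $B'\le B$ have zero diagonal and positive off-diagonal entries. There is a network satisfying {\rm(A1)--(A3)}, with the same arrivals, the same $\mu_i$ and $\Gamma$, and interference matrix $B'$, whose queues $X'$ can be coupled with $X$ so that $X(0)\le X'(0)$ implies $X(t)\le X'(t)$ for all $t$.
\end{lemma}
\begin{proof}
Add to $\omega$ independent Bernoulli variables $\chi_{ij}$ with means $b'_{ij}/b_{ij}$. For $i\ne j$, put
\[
D_i'(\cN\setminus\{j\})=D_i(\cN)+\chi_{ij}\big(D_i(\cN\setminus\{j\})-D_i(\cN)\big),
\]
and let $D'=D$ otherwise. This channel satisfies (A2) and (A3) and has the stated parameters. Suppose that $X(t)\le X'(t)$, so that the sets of non-empty queues satisfy $S\subseteq S'$. If $X_i(t)<X'_i(t)$, the order in coordinate $i$ survives the slot because at most one packet departs. If $X_i(t)=X_i'(t)>0$, it survives because $D_i(S)\ge D_i(S')\ge D_i'(S')$. If both queues are empty, they stay equal.
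\end{proof}

The same check shows that every $\cD_E$ is monotone in its initial state and dominates the queues $X_E$ of the original network.

\subsection{Drift Estimates}

For the rest of this section, assume full load and use the coordinates $x_i=X_i/\mu_i$. Let $L_Tf(x)$ be the expected one-slot change of $f$ in $\cD_T$ from state $x$, and put
\[
r_T=1+\sum_{i\in T}x_i .
\]
When the system $\cD_T$ is fixed, we write $L$ and $r$ for $L_T$ and $r_T$. Let $Z$ be the set of zero coordinates of $x$. We say that $x$ is in the \emph{interior} if $Z=\emptyset$, on \emph{face} $j$ if $Z=\{j\}$, and on an \emph{edge} if $|Z|\ge2$.

Let $\|\cdot\|$ be the Euclidean norm, and let $J$ bound the length of all jumps. An \emph{increment} of $f$ at $x$ is a difference $f(x')-f(x)$, where $x'$ is a state with $\|x'-x\|\le J$. The letters $c,C$ denote positive constants that do not depend on $x$.

In the interior, the jump has mean zero and covariance $\Gamma_T$. On face $j$, its mean is $R_Te_j$. Let $f$ be homogeneous of degree $a$ and smooth near every nonzero point of the orthant. Taylor's formula gives, as $r\to\infty$,
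\begin{equation}\label{eq:taylor}
Lf=\begin{cases}
\frac12\tr(\Gamma_T\nabla^2f)+O(r^{a-3})&\text{in the interior},\\
\nabla f\cdot R_Te_j+O(r^{a-2})&\text{on face }j,\\
O(r^{a-1})&\text{on edges}.
\end{cases}
\end{equation}
With $\Delta$ denoting the one-slot change, we also have
\begin{equation}\label{eq:product}
L(fg)=fLg+gLf+\Ex[\Delta f\,\Delta g].
\end{equation}

Let $0<\delta<1$ and $|T|\ge2$. A \emph{$\delta$-barrier} for $T$ is a function $\psi=O(r^{1-\delta})$ on the states of $\cD_T$, with increments $O(r^{-\delta})$, such that
\begin{equation}\label{eq:barrier}
L\psi\ge c\,r^{-1-\delta}\ \text{ at every interior state},\qquad
L\psi\ge c\,r^{-\delta}\ \text{ at every other state}.
\end{equation}
Barriers for small sets yield a function that has a large drift on the edges and costs little elsewhere.

\begin{lemma}\label{lem:corr}
Fix $T$ and $1\le n<|T|$. Suppose that every $T'\subset T$ with $2\le|T'|\le n$ has a $\delta$-barrier. For $0<\eta\le1$, let
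\[
\Omega_\eta=\{x:\ r_{T''}\ge\eta r_T\text{ for all }T''\subseteq T\text{ with }|T''|>n\}.
\]
For every real $a$, there is a function $\Psi_a=O(r^{a-\delta})$ on the states of $\cD_T$, with increments $O(r^{a-1})$, such that for each $\eta$ and all $x\in\Omega_\eta$ with $r$ large,
\[
L\Psi_a\ge\begin{cases}
-Cr^{a-2-\delta}&\text{in the interior},\\
-Cr^{a-1-\delta}&\text{on faces},\\
c\,r^{a-1}&\text{on edges}.
\end{cases}
\]
The constants may depend on $\eta$. If $n=|T|-1$, then $\Omega_\eta$ is the whole state space.
\end{lemma}
\begin{proof}See Appendix \ref{app:barrier}.\end{proof}

\begin{lemma}\label{lem:barrier}
There is $\delta\in(0,1)$ such that every $T\subseteq\cN$ with $|T|\ge2$ and $\rho(B_T)<1$ has a $\delta$-barrier.
\end{lemma}
\begin{proof}See Appendix \ref{app:barrier}.\end{proof}

These two lemmas allow us to ignore the edges when testing a quadratic form.

\begin{lemma}\label{lem:quad}
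Let $|T|\ge2$, and suppose that $\rho(B_{T'})<1$ for all non-empty $T'\subsetneq T$. Let $Q$ be a symmetric matrix such that $U(x)=x^\top Qx>0$ for all nonzero $x\in\mathbb R_+^T$.
\begin{enumerate}
\item[(a)] If $(QR_T)_{ij}\le0$ for all $i\ne j$ and $\tr(Q\Gamma_T)<0$, then $\cD_T$ is stable. Moreover, there is a function $V$ with $cr^2\le V\le Cr^2$, with increments $O(r)$, and with $LV\le-1$ for large $r$.
\item[(b)] If $(QR_T)_{ij}\ge0$ for all $i\ne j$ and $\tr(Q\Gamma_T)\ge0$, then $\cD_T$ is unstable.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:quad}.\end{proof}

\section{Explicit Stability Conditions}\label{sec:explicit}

\subsection{The Symmetrical System}

Suppose that $p_{ij}=p$ for all $i\ne j$, and let $\one$ be the all-ones vector. If $|T|=n$, then $R_T=(I-p\one\one^\top)/(1-p)$ and $\rho(B_T)=(n-1)p/(1-p)$. Hence $\rho(B_T)-1$ has the sign of $np-1$. Direct multiplication gives
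\begin{equation}\label{eq:symQ}
(\one\one^\top-kI)R_T=-\frac{k}{1-p}\,I,\qquad k=n-\frac1p .
\end{equation}
Define
\[
\vartheta=\frac{\one^\top\Gamma\one}{\tr\Gamma}=\frac{\Var(\sum_i\xi_i)}{\sum_i\Var\xi_i}>0 .
\]
We have $\vartheta<1$ when the net inputs are negatively correlated, as in Remark \ref{rem:neg}.

\begin{thm}\label{thm:sym}
Let $p_{ij}=p$ for all $i\ne j$, and let $\lambda_i=\beta\mu_i$ for all $i$. Assume that $\vartheta<1$ or that $(N-1)p<1$. Then the network is stable if and only if
\[
\beta<1,\qquad\text{or}\qquad\beta=1\ \text{ and }\ N-\frac1p>\vartheta .
\]
\end{thm}
\begin{proof}
If $\beta<1$, apply Step 1 of Appendix \ref{app:weak} with $E=\emptyset$ and $F=\cN$. If $\beta>1$, the interior jump has positive mean in every coordinate. By the strong law of large numbers, the chain started far enough inside never leaves the interior with positive probability, so it is unstable.

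Let $\beta=1$ and $k=N-1/p$. If $k\le0$, Theorem \ref{thm:full}(a) gives instability. If $0<k<1$, Theorem \ref{thm:full}(b) applies with $\Lambda=I$. By \eqref{eq:symQ}, $Q$ is then a positive multiple of $\one\one^\top-kI$, so $\tr(Q\Gamma)$ has the sign of $\vartheta-k$. If $k\ge1$, then $(N-1)p\ge1$, so $\vartheta<1$ by assumption. Choose $p'<p$ with $\vartheta<N-1/p'<1$ and apply Theorem \ref{thm:full}(c).
\end{proof}

On the symmetric collision channel with independent Bernoulli arrivals at full load, $\Gamma_{ii}=2(1-\lambda)/\lambda$ and $\Gamma_{ij}=-1$. Thus $\vartheta=1-\frac{(N-1)\lambda}{2(1-\lambda)}$, which yields \eqref{eq:aloha}.

\subsection{Heterogeneous Systems}

Suppose that $b_{ij}=u_iv_j$ for $i\ne j$, with $u_i,v_i>0$, and put $q_i=u_iv_i/(1+u_iv_i)$ and $P=\sum_iq_i$. The collision and equal-power Rayleigh channels have this form, with $u_i=1$ and the same $q_i$ as before. By \eqref{eq:ray}, so does the Rayleigh channel with arbitrary powers and all $\alpha_i=1$, with $u_i=1/h_i$ and $v_i=\gamma h_i$.

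\begin{cor}
Let $b_{ij}=u_iv_j$ for $i\ne j$, and let $P-q_i<1$ for all $i$. Put $\zeta_i=q_i\xi_i/u_i$. At full load, the network is stable if and only if
\[
\Var\Big(\sum_i\zeta_i\Big)<(P-1)\sum_i\frac{\Var\zeta_i}{q_i}.
\]
\end{cor}
\begin{proof}
In the coordinates $w_i=q_ix_i/u_i$, the vector $Re_j$ becomes $v_j(e_j-q)$. So, for $T\subsetneq\cN$, the positive vector $\ell=(q_i/u_i)_{i\in T}$ satisfies $\ell^\top R_Te_j=v_j(1-\sum_{i\in T}q_i)>0$. This gives $\rho(B_T)<1$. The form
\[
U=\Big(\sum_iw_i\Big)^2-(P-1)\sum_i\frac{w_i^2}{q_i}
\]
has positive coefficients, and its derivative along $e_j-q$ vanishes when $w_j=0$. Its matrix $Q$ in the coordinates $x$ therefore makes $QR$ diagonal. Finally, $\tr(Q\Gamma)$ is the left side of the stated inequality minus the right side. Apply both parts of Lemma \ref{lem:quad}.
\end{proof}

\begin{cor}\label{cor:two}
A network of two aggregators is unstable at full load.
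\end{cor}
\begin{proof}
Take $Q_{11}=1/b_{12}$, $Q_{22}=1/b_{21}$ and $Q_{12}=Q_{21}=1$, so that $QR$ is diagonal. An integer-valued variable with mean $\mu_i$ has variance at least $\mu_i(1-\mu_i)$. Hence $\Gamma_{ii}\ge2(1-\mu_i)/\mu_i\ge2b_{ij}$. Arrivals and departures are nonnegative, so $\Gamma_{12}\ge-2$. Thus $\tr(Q\Gamma)\ge0$, and Lemma \ref{lem:quad}(b) applies.
\end{proof}

The region in \cite[Theorem III.1]{PDC} is written with non-strict inequalities and so contains the full load point. By Corollary \ref{cor:two}, this point must be removed when stability means positive recurrence.

\section{Numerical Results}\label{sec:num}

We evaluate the conditions on the equal-power Rayleigh channel, with the transmission probability $\alpha=0.8$ and the four thresholds used in \cite{PDC}. We take $\nu=0$ and independent Bernoulli arrivals at full load.

Since $0<\vartheta<1$, the value of $\vartheta$ matters only for the one size $N_0$ with $0<N_0-1/p<1$. Table \ref{tab} gives this value, computed from \eqref{eq:ray} and Remark \ref{rem:neg}. The stability column is exact by Theorem \ref{thm:sym}. The delay column is the sufficient condition of Theorem \ref{thm:delay}.

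\begin{table}[h]
\centering
\caption{Symmetric networks at full load.}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$\gamma$&$p$&$N_0$&$N_0-1/p$&$\vartheta$ at $N_0$&Stable iff&Finite average delay if\\\hline
$0.2$&$2/15$&$8$&$0.500$&$0.663$&$N\ge9$&$N\ge10$\\
$0.5$&$4/15$&$4$&$0.250$&$0.631$&$N\ge5$&$N\ge6$\\
$1.2$&$24/55$&$3$&$0.708$&$0.659$&$N\ge3$&$N\ge5$\\
$2$&$8/15$&$2$&$0.125$&$0.702$&$N\ge3$&$N\ge4$\\\hline
\end{tabular}
\end{table}

The case $\gamma=1.2$, $N=3$ shows the effect of traffic variability. Here $\lambda\approx0.254$. With independent, identically distributed batch arrivals of this rate, the network is stable exactly when the batch variance is below a threshold of approximately $0.253$. Bernoulli arrivals have variance approximately $0.190$.

\section{Conclusions and Future Directions}\label{sec:concl}

Under weak interference, the strict dominant-system conditions describe the whole stability region for any number of aggregators. Under strong interference, three or more aggregators can be stable at full load, and four or more can have finite average delay there. The reason is that one empty queue speeds up all the others, so a fluctuation can drain the entire network.

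Several questions remain open. At full load, our criteria are not exhaustive when $B$ is not symmetrizable, or when a proper subsystem has spectral radius at least one, apart from the cases of Theorem \ref{thm:sym}. Under strong interference, we have not classified the other boundary points. We do not claim that the order of the moment in Theorem \ref{thm:delay} is optimal. Finally, condition (C) still involves stationary probabilities for which no general closed form is known.

\appendices

\section{Proof of Theorem \ref{thm:weak}}\label{app:weak}

\emph{Step 1: if $\cD_E$ is stable and $\lambda_j<\mu_j^E$ for all $j\in F\subseteq E^c$, then $\cD_{E\cup F}$ is stable.}

Let $\bar X(t)$, $t\in\mathbb Z$, be the stationary version of $\cD_E$. Let $\bar S(t)$ consist of its non-empty queues together with $E^c$. For $j\in F$, put $\bar D_j(t)=D_j(\bar S(t),\omega_t)$. The sequence $(A_j(t),\bar D_j(t))$ is stationary and ergodic, with means $\lambda_j<\mu_j^E$. By Loynes' theorem \cite{Loynes}, the recursion
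\[
Y_j(t+1)=(Y_j(t)-\bar D_j(t))^++A_j(t)
\]
has a finite stationary solution.

Start $\cD_{E\cup F}$ empty at time $0$, with the same $A(t)$ and $\omega_t$. As long as its state is at most $(\bar X(t),Y(t))$, its contending set is contained in $\bar S(t)$. By (A2), the check in Lemma \ref{lem:comp} carries the inequality to the next slot. The laws of $\cD_{E\cup F}$ are therefore tight, so this irreducible chain is stable. In particular, (C) implies stability.

\emph{Step 2: necessity under weak interference.}

Suppose that the network is stable, with stationary law $\pi$, and that $\cD_E$ is stable for some $E\ne\cN$. Start both empty with the same inputs, and define $\bar S(t)$ from $\cD_E$ as above. Then $S(t)\subseteq\bar S(t)$ and $E^c\subseteq\bar S(t)$, so
\[
\Phi(\bar S(t))-\Phi(S(t))\ge\Phi(E^c)\,1\{X(t)=0\}.
\]
In a stable system, each queue has departure rate equal to its arrival rate. Taking expectations and letting $t\to\infty$, the terms indexed by $E$ cancel, and we get
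\[
\sum_{j\notin E}c_j(\mu_j^E-\lambda_j)\ge\Phi(E^c)\pi(0)>0 .
\]
Hence $\lambda_j<\mu_j^E$ for some $j\notin E$, and $\cD_{E\cup\{j\}}$ is stable by Step 1. Starting from $E=\emptyset$ and repeating gives the ordering in (C).\hfill$\square$

\section{Proofs of Lemmas \ref{lem:corr} and \ref{lem:barrier}}\label{app:barrier}

\begin{proof}[Proof of Lemma \ref{lem:corr}]
Let $\psi_{T'}$ be the given barriers. For a constant $M\ge1$, put
\[
\Psi(x)=\sum_{T'\subset T,\ 2\le|T'|\le n}M^{|T'|}\psi_{T'}(x_{T'}).
\]
Then $\Psi=O(r^{1-\delta})$, and its increments are $O(\sum_{T'}r_{T'}^{-\delta})=O(1)$. If $Z\subseteq T'$, the contending set is $\cN\setminus Z$ both in $\cD_T$ at $x$ and in $\cD_{T'}$ at $x_{T'}$. So $L_T\psi_{T'}=L_{T'}\psi_{T'}$ at such states. In the interior, this gives $L\Psi\ge c\sum_{T'}r_{T'}^{-1-\delta}$.

Now let $Z\ne\emptyset$. A set $T'\supseteq Z$ contributes at least $cM^{|T'|}r_{T'}^{-\delta}$ to $L\Psi$. For any other $T'$, put $T''=T'\cup Z$. Then $|T''|>|T'|$ and $r_{T''}=r_{T'}$. By the bound on increments, $T'$ contributes at least $-CM^{|T''|-1}r_{T''}^{-\delta}$. These constants $c,C$ do not depend on $M$, so we can fix $M\ge2^{N+1}C/c$.

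If $|T''|\le n$, the negative contributions attached to $T''$ total at most half of the positive contribution of $T''$. If $|T''|>n$, they are $O(r^{-\delta})$ on $\Omega_\eta$. Hence $L\Psi\ge-Cr^{-\delta}$ on the faces in $\Omega_\eta$. On an edge in $\Omega_\eta$ with $r>1/\eta$, we have $|Z|\le n$, since $r_Z=1$. The term $T'=Z$ then gives $L\Psi\ge c-Cr^{-\delta}$.

Put $\Psi_a=r^{a-1}\Psi$. It has the required size and increments. When $Z\ne\emptyset$, \eqref{eq:product} gives $L\Psi_a=r^{a-1}L\Psi+O(r^{a-1-\delta})$, which proves the bounds on faces and edges. In the interior, $Lr^{a-1}=O(r^{a-3})$, so \eqref{eq:product} gives
\[
L\Psi_a\ge r^{a-2}\sum_{T'}r_{T'}^{-\delta}\Big(\frac{c\,r}{r_{T'}}-C\Big)-Cr^{a-2-\delta}.
\]
A summand is negative only if $r_{T'}>cr/C$, and it is then $O(r^{-\delta})$. This proves the interior bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:barrier}]
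Let $|T|\ge2$ and $\rho(B_T)<1$. The left Perron vector $\ell>0$ of $B_T$ satisfies $\ell^\top R_T>0$. For small $\varepsilon>0$, the function $g(x)=\ell^\top x+\varepsilon\|x\|$ therefore satisfies $\nabla g\cdot R_Te_j\ge c$ for all $j$ and all $x\ne0$.

The Hessian of $g$ is $\varepsilon/\|x\|$ times an orthogonal projection of rank $|T|-1\ge1$. Hence $g\tr(\Gamma_T\nabla^2g)\ge c$ on the orthant minus the origin, while $\nabla g$ is bounded. It follows that, for small $\delta>0$,
\[
\tr(\Gamma_T\nabla^2g^{1-\delta})=(1-\delta)g^{-1-\delta}\big[g\tr(\Gamma_T\nabla^2g)-\delta\,\nabla g^\top\Gamma_T\nabla g\big]\ge c\,g^{-1-\delta}.
\]
Fix one $\delta$ that works for all the finitely many sets $T$ in question. By \eqref{eq:taylor}, for large $r$ the drift $Lg^{1-\delta}$ is at least $cr^{-1-\delta}$ in the interior, at least $cr^{-\delta}$ on faces, and at least $-Cr^{-\delta}$ on edges.

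We now use induction on $|T|$. Proper subsets of $T$ also have spectral radius below one. So Lemma \ref{lem:corr} applies with $n=|T|-1$; for $|T|=2$ its hypothesis is empty. For $K$ large, the function
\[
\tilde\psi=g^{1-\delta}+K\Psi_{1-\delta}=g^{1-\delta}+O(r^{1-2\delta})
\]
satisfies \eqref{eq:barrier} outside a finite set $F$. It has increments $O(r^{-\delta})$ and tends to infinity with $r$.

It remains to repair $\tilde\psi$ on $F$. Choose $z$ larger than all values of $\tilde\psi$ on $F$, and let $G=\{\tilde\psi\le z\}$, a finite set. Let $-u(x)$ be the expected exit time from $G$, starting at $x$. It is finite by irreducibility. We have $u=0$ outside $G$ and $Lu=1$ on $G$. Choose $K'>0$ so large that $K'(\tilde\psi-z)<u$ on $F$, and put
\[
\psi=\max\{u,\ K'(\tilde\psi-z)\}.
\]
If $\psi(x)=u(x)$, then $x\in G$ and $L\psi(x)\ge Lu(x)=1$. Otherwise $x\notin F$ and $L\psi(x)\ge K'L\tilde\psi(x)$. So \eqref{eq:barrier} holds everywhere. Since $\psi=K'(\tilde\psi-z)$ outside $G$, it is a $\delta$-barrier.
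\end{proof}

\section{Proof of Lemma \ref{lem:quad}}\label{app:quad}

By Lemmas \ref{lem:corr} and \ref{lem:barrier}, with $n=|T|-1$, the estimates for $\Psi_2$ hold at all states with $r$ large. Put $\kappa=\tr(Q\Gamma_T)$ and $U_\varepsilon=U+\varepsilon\|x\|^2$. On face $j$,
\begin{equation}\label{eq:face}
\nabla U\cdot R_Te_j=2\sum_{i\ne j}x_i(QR_T)_{ij},\qquad
\nabla\|x\|^2\cdot R_Te_j=-2\sum_{i\ne j}b_{ij}x_i\le-cr .
\end{equation}

\emph{Part (a).} Choose $\varepsilon>0$ with $\kappa+\varepsilon\tr\Gamma_T<0$. For large $r$, the drift $LU_\varepsilon$ is at most $-c$ in the interior, at most $-cr$ on faces, and at most $Cr$ on edges. For $K$ large, the function $U_\varepsilon-K\Psi_2=U_\varepsilon+o(r^2)$ therefore has drift at most $-c$ outside a finite set. Scaling it and adding a constant gives $V$. Foster's criterion gives stability.

\emph{Part (b).} Fix $\theta\in(1-\delta/2,1)$ and consider
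\[
F=U-U_\varepsilon^{\theta}+K\Psi_2 .
\]
The middle term provides the margin needed when $\kappa=0$. Euler's identity gives $\|\nabla U_\varepsilon\|\ge2U_\varepsilon/\|x\|$. Since $U_\varepsilon\ge U\ge c\|x\|^2$, we get $\nabla U_\varepsilon^\top\Gamma_T\nabla U_\varepsilon\ge c_0U_\varepsilon$, with $c_0>0$ independent of $\varepsilon$. Choose $\varepsilon>0$ with $\varepsilon\tr\Gamma_T\le(1-\theta)c_0/4$. In the interior, for large $r$, \eqref{eq:taylor} gives
\[
L(U-U_\varepsilon^\theta)\ge\kappa\big(1-\theta U_\varepsilon^{\theta-1}\big)+\frac{\theta(1-\theta)c_0}{4}U_\varepsilon^{\theta-1}-Cr^{2\theta-3}\ge c\,r^{2\theta-2}.
\]
On face $j$, for large $r$, \eqref{eq:taylor} and \eqref{eq:face} give
\[
L(U-U_\varepsilon^\theta)\ge\big(1-\theta U_\varepsilon^{\theta-1}\big)\nabla U\cdot R_Te_j+c\,r^{2\theta-1}-C\ge\tfrac c2\,r^{2\theta-1}.
\]
On edges, this drift is at least $-Cr$. Choose $K$ so that $KL\Psi_2$ outweighs it there. Since $2\theta>2-\delta$, the two margins above outweigh the negative parts of $KL\Psi_2$ in the interior and on faces. Thus $LF\ge0$ outside a non-empty finite set $G$. Also, $F=U+o(r^2)$.

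Suppose that $\cD_T$ is stable. Start it at a state $x$ with $F(x)>\max_GF$, and let $\tau$ be the hitting time of $G$. Then $\Ex\tau<\infty$. Let $M_i$ be the martingale part of $x_i(t)$, with $M_i(0)=0$. It has bounded increments. By (A2), the drift of $x_i$ is nonpositive whenever $x_i>0$. Splitting the path at the last zero of $x_i$ gives
\[
x_i(t)\le x_i(0)+J+2\max_{t'\le t}|M_i(t')| .
\]
By Doob's inequality, $\Ex\sup_{t\le\tau}M_i(t)^2\le C\,\Ex\tau<\infty$. Hence $\sup_{t\le\tau}|F(x(t))|$ is integrable. The process $F(x(t\wedge\tau))$ is a submartingale, so dominated convergence yields
\[
F(x)\le\Ex F(x(\tau))\le\max_GF,
\]
a contradiction.\hfill$\square$

\section{Proof of Theorem \ref{thm:full}}\label{app:full}

By (A3), $B$ is irreducible. Let $\ell>0$ be its left Perron vector, so that $\ell^\top R=(1-\rho(B))\ell^\top$.

\emph{Part (a).} By irreducibility, $\rho(B_T)<\rho(B)\le1$ for all $T\subsetneq\cN$. The matrix $Q=\ell\ell^\top$ satisfies $QR\ge0$ entrywise and $\tr(Q\Gamma)>0$. Apply Lemma \ref{lem:quad}(b).

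\emph{Part (b).} Fix $j$ and put $T=\cN\setminus\{j\}$. Define $v$ by $v_j=1$ and $v_T=(I-B_T)^{-1}(b_{ij})_{i\in T}$. Since $\rho(B_T)<1$, we have $v\ge0$. By construction, $Rv=ze_j$ for a scalar $z$. Moreover, $z\ell_j=(1-\rho(B))\ell^\top v<0$. As $j$ was arbitrary, $R$ is invertible, and $-R^{-1}$ has nonnegative entries and a positive diagonal.

The same is true of the symmetric matrix $Q=-\Lambda^{-1}R^{-1}$. So $x^\top Qx>0$ for all nonzero $x\ge0$. Since $QR=-\Lambda^{-1}$ is diagonal, the two parts of Lemma \ref{lem:quad} give the equivalence.

\emph{Part (c).} The network provided by Lemma \ref{lem:comp} is stable by (b), and it dominates the original one.\hfill$\square$

\section{Proof of Theorem \ref{thm:delay}}\label{app:delay}

Put $m=N-s+1\ge2$. By Lemma \ref{lem:comp}, it suffices to treat a network with $p_{ij}=p$ for all $i\ne j$, where we may take $p<1/s$ as close to $1/s$ as we wish. The matrix $\Gamma$ does not depend on this choice. We construct a function of order $r^m$ whose drift is at most $-cr^{m-2}$ for large $r$.

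\emph{Step 1: a polynomial for the interior and the faces.}

Let $\sigma_j$ be the $j$th elementary symmetric polynomial in $x_1,\dots,x_N$, with $\sigma_0=1$, and let $W=\sigma_1$. Write $\mathcal Af=\frac12\tr(\Gamma\nabla^2f)$. We have $\mathcal A\sigma_1=0$. Since $\sigma_j$ is multilinear and all off-diagonal entries of $\Gamma$ are negative, there is $c_1>0$ such that $\mathcal A\sigma_j\le-c_1\sigma_{j-2}$ on the orthant for $2\le j\le m$. Using $0\le\partial_i\sigma_j\le\sigma_{j-1}$ and $\sigma_j\le W\sigma_{j-1}$, we get, for $1\le j<m$,
\[
\mathcal A(\sigma_jW^{m-j})\le W^{m-j}\mathcal A\sigma_j+C_1\sigma_{j-1}W^{m-j-1}.
\]
Put
\[
G=\sum_{j=1}^m\varepsilon^{m-j}\sigma_jW^{m-j},\qquad\varepsilon=\frac{c_1}{2C_1}.
\]
In the resulting bound for $\mathcal AG$, the positive term of index $j$ is half the size of the negative term of index $j+1$. Keeping only what remains of the negative term of index $2$ gives $\mathcal AG\le-cW^{m-2}$.

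When $x_i=0$, we have
\[
\nabla\sigma_j\cdot(e_i-p\one)=\big(1-p(N-j+1)\big)\sigma_{j-1}.
\]
At $p=1/s$, this is nonpositive for $j\le m$, and it is a negative constant for $j=1$. Hence $\nabla G\cdot(e_i-p\one)\le-cW^{m-1}$ when $x_i=0$. By homogeneity and continuity, this persists for $p$ near $1/s$.

Fix $p<1/s$ so close to $1/s$ that this inequality holds and that $k=s+1-1/p<1$ satisfies
\begin{equation}\label{eq:choice}
k>0,\qquad(1-k)\tr\Gamma_T+\sum_{i,j\in T,\ i\ne j}\Gamma_{ij}<0\quad\text{for all }T\text{ with }|T|=s+1.
\end{equation}
By \eqref{eq:taylor}, for large $r$ the drift $LG$ is at most $-cr^{m-2}$ in the interior, at most $-cr^{m-1}$ on faces, and at most $Cr^{m-1}$ on edges.

\emph{Step 2: subsystems of size $s+1$.}

Since $sp<1$, all sets of size at most $s$ have spectral radius below one. Let $|T|=s+1$. By \eqref{eq:symQ} and \eqref{eq:choice}, Lemma \ref{lem:quad}(a) applies to $\cD_T$ with $Q=\one\one^\top-kI$. If $N=s+1$, this proves the theorem. From now on, assume that $m\ge3$.

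Let $V$ be the function given by that lemma. The set $F$ of nonzero states at which $L_TV>-1$ is finite. The expected number of visits to $F$ before hitting $0$ is a bounded function of the initial state. Its drift is $-1$ on $F$ and $0$ at the other nonzero states. After adding a large multiple of it to $V$, we have $L_TV\le-1$ at every nonzero state. Now put
\[
V_T(x)=\min_{y\ge x}V(y),
\]
where $x,y$ are states of $\cD_T$. This function is nondecreasing, and $cr_T^2\le V_T\le Cr_T^2$. A minimizer $y$ satisfies $r_T(y)\le Cr_T(x)$. Comparing $V_T(x')$ with $V(y+(x'-x)^+)$, and then exchanging $x$ and $x'$, shows that the increments of $V_T$ are $O(r_T)$. For $x\ne0$, the monotonicity of $\cD_T$ gives
\[
\Ex_xV_T(x(1))\le\Ex_yV_T(x(1))\le\Ex_yV(x(1))\le V(y)-1=V_T(x)-1 .
\]
In the full network, the departures from the queues in $T$ are at least those in $\cD_T$. Writing $L=L_\cN$ and $r=r_\cN$ from here on, we conclude that
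\begin{equation}\label{eq:VT}
LV_T\le-1\ \text{ if }x_T\ne0,\qquad LV_T\le C\ \text{ always}.
\end{equation}

\emph{Step 3: a function for states in which $s+1$ queues are short.}

Let $a_0=\varepsilon^{m-1}/2$, so that $G\ge2a_0\|x\|^m$. For $|T|=s+1$, put
\[
H_T=a_0\|x\|^m+K_1\|x\|^{m-2}V_T(x_T).
\]
If some queue is empty, then by (A2) every positive coordinate has drift at most $-p/(1-p)$. At such states, $L\|x\|^d\le-cr^{d-1}$ for each fixed $d\ge1$ and large $r$. By \eqref{eq:product} and \eqref{eq:VT}, the drift of $\|x\|^{m-2}V_T$ is then at most $Cr^{m-2}$. So, for any fixed $K_1$, we have $LH_T\le-cr^{m-1}$ on faces and edges for large $r$.

In the interior, $L\|x\|^m\le Cr^{m-2}$, and \eqref{eq:product} and \eqref{eq:VT} give
\[
L\big(\|x\|^{m-2}V_T\big)\le-\|x\|^{m-2}+Cr^{m-4}r_T^2+Cr^{m-3}r_T .
\]
Choose $\eta>0$ so that the right side is at most $-\frac12\|x\|^{m-2}$ when $r_T\le\eta r$ and $r$ is large. Since $V_T$ is of order $r_T^2$, we can next choose $K_1$ large, and then $\eta_0\in(0,1)$ small, so that for all such $T$ and large $r$,
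\begin{equation}\label{eq:HT}
\begin{aligned}
LH_T&\le-cr^{m-2}&&\text{if }r_T\le\eta r,\\
H_T&\ge2G&&\text{if }r_T\ge\eta r,\\
H_T&\le\tfrac34G&&\text{if }r_T\le\eta_0r .
\end{aligned}
\end{equation}

\emph{Step 4: combining the functions.}

Apply Lemmas \ref{lem:corr} and \ref{lem:barrier} to the full network with $n=s$. By Step 1, for $K_2$ large the function
\[
H_0=G-K_2\Psi_m=(1+o(1))G
\]
satisfies $LH_0\le-cr^{m-2}$ on $\Omega_{\eta_0}$ for large $r$. Let $H$ be the minimum of $H_0$ and all the $H_T$. At each state, $LH$ is at most the drift of any function attaining the minimum.

Let $r$ be large. If $H_T$ attains the minimum, then $r_T<\eta r$ by the second line of \eqref{eq:HT}, and the first line applies. If $H_0$ attains it, the third line gives $r_T>\eta_0r$ for all $T$ of size $s+1$, so $x\in\Omega_{\eta_0}$. In both cases $LH\le-cr^{m-2}$.

Since $H$ is bounded below, Foster's criterion gives stability. For a positive recurrent chain, an inequality $LH\le-f+C$, with $f\ge0$ and $H$ bounded below, implies that the stationary mean of $f$ is at most $C$ \cite[Theorem 14.3.7]{MT}. Taking $f=cr^{m-2}=cr^{N-s-1}$ completes the proof.\hfill$\square$

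\end{document}
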